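\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Acl}{\bar A_{cl}}
\newcommand{\xd}{x_{df}}

\title{A short convergence proof for optimal intrinsic formation\\ with exogenous integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the design theorem of Xu, Zhou, Wang and Hu for intrinsic formation control. A multi-agent system $\dot x=Ax+Bu$ is extended by integrators so that the extended system is stabilizable, and a quadratic index penalizes the control and the distance to the line spanned by a formation $\xd\ne0$ with $A\xd\in\Img(B)$. The theorem states that, for a specified choice of integrators, the optimal state converges to a point of this line, provided that $\xd$ is neither an eigenvector of $A$ with a positive eigenvalue nor a vector of $\Ker(A)\cap\Img(A)$. For the forward problem, we obtain a necessary and sufficient condition for convergence by examining a single invariant subspace. For the inverse problem, we deduce the design theorem from one matrix identity, with no rank condition on $B$. Two examples are solved in closed form.

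\medskip\noindent
\textbf{Keywords} intrinsic formation control, exogenous system, linear quadratic regulator, invariant subspace, semistability
\end{abstract}

\section{Introduction}
Formation control asks for feedback laws under which a group of agents settles into a prescribed shape, and it is one of the basic tasks of multi-agent coordination. The usual laws act on the error between current and desired positions, displacements or distances \cite{Oh}. Intrinsic methods aim to produce the shape without such an error signal.

Early intrinsic designs concerned symmetric shapes. Song et al.\ \cite{Song} treated reduced attitudes on a ring graph, Zhang et al.\ \cite{Zhang} obtained the regular polyhedra, and Li and Hu \cite{LiHu} used a differential game. Li et al.\ \cite{Li} then combined integrators with a linear quadratic regulator to generate two-color patterns in Laplacian networks, under controllability and observability assumptions. Xu et al.\ \cite{Xu} extended this approach to general linear systems. Their main result \cite[Theorem 3]{Xu} designs an exogenous system and a performance index for every formation that a constant input can hold at rest, apart from two families of eigenvectors, provided that the extended system is stabilizable. These last two papers are the closest to ours, and we know of no other proof of that theorem.

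The difficulty is that the regulator is deliberately undetectable. Finite cost brings the state close to the desired line, but the state might still drift along it. Both \cite[Lemma 4]{Li} and \cite{Xu} exclude drift by treating in turn the nonzero eigenvalues, the null vectors and the generalized null vectors. The former also uses LaSalle's principle. The latter also uses a separate analysis of steady states, full column rank of $B$, and the relation between undetectable eigenvalues and marginal stability.

The contribution of this paper is to replace these steps by one observation. Let $E$ be the subspace of non-decaying closed-loop modes. A velocity in $E$ has no integrator component, and its agent component is parallel to the formation. Hence the closed-loop matrix maps $E$ into one known line, and a nonzero image would make the formation one of the excluded eigenvectors. No case distinction is needed, and the argument also shows exactly when convergence fails. The preparatory fact, that the running cost vanishes on $E$, is classical, and we include its short proof. Semistability of regulators has been studied in general by Hui and Liu \cite{Hui}, but we use no result of that theory.

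Section 2 sets up the problem. Section 3 proves the convergence criterion. Section 4 deduces the design theorem and discusses the remaining design choices, and Section 5 contains the examples. The complete proof of the design theorem consists of Lemma~\ref{lem:modes}, the sufficiency part of Theorem~\ref{thm:conv}, and the proof of Theorem~\ref{thm:design}. The matrix $B$ is given throughout; its selection \cite[Theorem 2]{Xu} is a separate question. Table~\ref{tab} lists the notation.

\begin{table}[h]
\centering
\caption{Notations}\label{tab}
\smallskip
\begin{tabular}{cl}
\hline
Symbol & Meaning\\
\hline
$\Img(X)$, $\Ker(X)$ & Column space and null space of $X$\\
$U_X$ & A matrix whose columns are an orthonormal basis of $\Ker(X)$\\
$X^\top$, $X^*$ & Transpose and conjugate transpose\\
$(x,w)$ & The column vector obtained by stacking $x$ on $w$\\
\hline
\end{tabular}
\end{table}

\section{Problem formulation}
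We use the model of \cite{Xu}. The stacked state $x\in\R^n$ of the agents, their input $u\in\R^m$ and the exogenous state $w\in\R^k$ satisfy
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad \dot w=F_1x+F_2w+Gv,\qquad u=Hw+Kv.
\end{equation}
We allow $k=0$, in which case $w$ is absent and $\Img(BH)=\{0\}$. The control $v$ minimizes
\begin{equation}\label{eq:cost}
\bar J=\frac12\int_0^\infty\bigl(\|Cx\|^2+\|v\|^2\bigr)\,dt,
\end{equation}
with no terminal constraint. For $\bar x=(x,w)$ we have $\dot{\bar x}=\bar A\bar x+\bar Bv$ and $Cx=\bar C\bar x$, where
\[
\bar A=\begin{bmatrix}A&BH\\F_1&F_2\end{bmatrix},\qquad
\bar B=\begin{bmatrix}BK\\G\end{bmatrix},\qquad
\bar C=\begin{bmatrix}C&0\end{bmatrix}.
\]

\begin{assumption}\label{as:stab}
$(\bar A,\bar B)$ is stabilizable.
\end{assumption}

The following textbook result defines the controller. It makes no claim about convergence of the state.

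\begin{lemma}[cf.\ \cite{Kucera,TSH}]\label{lem:lq}
Under Assumption~\ref{as:stab}, the Riccati equation
\begin{equation}\label{eq:are}
\bar A^\top P+P\bar A-P\bar B\bar B^\top P+\bar C^\top\bar C=0
\end{equation}
has a smallest real symmetric positive semi-definite solution $P$, and the feedback $v=-\bar B^\top P\bar x$ minimizes \eqref{eq:cost} from every initial state.
\end{lemma}

With this $P$, the optimal closed loop is
\begin{equation}\label{eq:cl}
\dot{\bar x}=\Acl\bar x,\qquad \Acl=\bar A-\bar B\bar B^\top P.
\end{equation}
Given a desired formation $\xd\neq0$, we want $x(t)$ to converge to a point of the line $\Img(\xd)$, and every point of that line to occur as a limit.

\section{Forward problem: convergence to a steady state}
In this section the exogenous system is fixed, and we determine the long-time behavior of \eqref{eq:cl}.

\subsection{Non-decaying modes}
Split $\R^{n+k}=E_-\oplus E$ into the real invariant subspaces of $\Acl$ belonging to the eigenvalues with negative and with nonnegative real parts, respectively. Trajectories in $E_-$ decay exponentially. On $E$, the feedback can be ignored, as the next lemma shows.

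\begin{lemma}[Non-decaying modes]\label{lem:modes}
Under Assumption~\ref{as:stab}, every $z\in E$ satisfies $\bar Cz=0$ and $\Acl z=\bar Az$. Moreover, $\Ker(\Acl)=\Ker(\bar A)\cap\Ker(\bar C)$.
\end{lemma}

\begin{proof}
Let $\Gamma=\left[\begin{smallmatrix}\bar C\\ \bar B^\top P\end{smallmatrix}\right]$. Equation \eqref{eq:are} can be written as $\Acl^\top P+P\Acl=-\Gamma^\top\Gamma$. Integrating along a trajectory and using $P\succeq0$ gives
\[
\int_0^\infty\|\Gamma e^{\Acl t}z\|^2\,dt\le z^*Pz\qquad\text{for all }z\in\mathbb C^{n+k}.
\]
Suppose that $\Gamma$ does not vanish on $E$. Then some Jordan chain of $\Acl$, listed from its eigenvector onward and with eigenvalue $\mu$ satisfying $\operatorname{Re}\mu\ge0$, has a first vector $z$ with $\Gamma z\ne0$. Since $\Gamma$ annihilates the earlier vectors, $\Gamma e^{\Acl t}z=e^{\mu t}\Gamma z$, which is not square integrable. Thus $\Gamma E=\{0\}$, which proves the first claim.

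Since $\Ker(\Acl)\subseteq E$, it follows that $\Ker(\Acl)\subseteq\Ker(\bar A)\cap\Ker(\bar C)$. Conversely, if $\bar Az=0$ and $\bar Cz=0$, the quadratic form of \eqref{eq:are} at $z$ gives $\bar B^\top Pz=0$, so $\Acl z=0$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:modes} is not new. It combines the usual Lyapunov form of \eqref{eq:are} with the principle behind output stabilization, that a decaying output vanishes on the non-decaying modes \cite[Chapter 4]{Wonham}. The kernel computation is the one in \cite[Lemma 4]{Li} and \cite[Proposition 1]{Xu}.
\end{remark}

\subsection{Convergence criterion and steady-state space}
We now take the exogenous system to be a bank of integrators that can hold $\xd$ at rest.

\begin{assumption}\label{as:form}
$F_1=0$, $F_2=0$, $\Ker(C)=\Img(\xd)$ with $\xd\ne0$, and $A\xd+BHw_0=0$ for some $w_0\in\R^k$.
\end{assumption}

\begin{theorem}[Convergence criterion]\label{thm:conv}
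Under Assumptions~\ref{as:stab} and~\ref{as:form}, all trajectories of \eqref{eq:cl} converge if and only if the following condition does not hold:
\begin{equation}\label{eq:bad}
\xd\in\Img(BH)\quad\text{and}\quad A\xd=\lambda\xd\ \text{ for some real }\lambda\ge0.
\end{equation}
When it does not hold, the convergence is exponential and the set of limits is
\begin{equation}\label{eq:ker}
E=\Ker(\Acl)=\{(a\xd,w):a\in\R,\ BH(w-aw_0)=0\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} The vectors of $\Ker(\bar C)$ are those of the form $(a\xd,w)$, and
\begin{equation}\label{eq:vel}
\bar A\,(a\xd,w)=\bigl(BH(w-aw_0),\,0\bigr).
\end{equation}
By Lemma~\ref{lem:modes}, this gives the second equality in \eqref{eq:ker}, as well as the two inclusions
\[
\Acl E\subseteq\Img(BH)\times\{0\},\qquad
\Acl E\subseteq E\subseteq\Img(\xd)\times\R^k.
\]
If $\Acl E\neq\{0\}$, they force $\Acl E$ to be the line spanned by $(\xd,0)$, with $\xd\in\Img(BH)$. This line is an invariant subspace of $E$, so $(\xd,0)$ is an eigenvector of $\Acl$ with a real eigenvalue $\lambda\ge0$. Since $\Acl=\bar A$ on $E$, we get $A\xd=\lambda\xd$, and \eqref{eq:bad} holds.

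Hence, if \eqref{eq:bad} does not hold, then $E=\Ker(\Acl)$. The $E$-component of $\bar x(t)$ is therefore constant, while the $E_-$-component decays exponentially.

\emph{Necessity.} Let $\xd=BHh$ and $A\xd=\lambda\xd$ with $\lambda\ge0$. From $\bar x(0)=(0,h)$, the control $v=0$ produces the unbounded trajectory $x(t)=\bigl(\int_0^te^{\lambda s}ds\bigr)\xd$ at zero cost. The optimal control must also have zero cost, so it is $v=0$.
\end{proof}

\section{Inverse problem: system design}
We now apply Theorem~\ref{thm:conv} to the design of \cite{Xu}. Step 1 proves the design theorem. Steps 2 and 3 are supplements, which provide admissible matrices $K,G$ and fix the scale of the formation.

\subsection{Step 1: the exogenous system and the performance index}
We first recall the objects in the statement. As in \cite{Xu}, choose coordinates in which
\[
A=\diag(A_r,J_1,\dots,J_{\alpha_0}),
\]
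where $A_r$ is invertible and the $J_i$ are nilpotent Jordan blocks with ones above the diagonal. Let $B_{\rm last}$ consist of the rows of $B$ at the positions of the last rows of the $J_i$. Put $U=U_{B_{\rm last}}$, with $U=I_m$ if $A$ is invertible. The matrix that defines the maximal steady-state space in \cite[Eq.~(20)]{Xu} is, in compact form,
\[
\widetilde X=\begin{bmatrix}A^\dagger BU&U_A\end{bmatrix},\qquad
A^\dagger=\diag(A_r^{-1},J_1^\top,\dots,J_{\alpha_0}^\top).
\]

Two sets of formations are excluded. The set $V_+(A)$ consists of the eigenvectors of $A$ whose eigenvalues have positive real part. The set $V_{mg(0)\ge2}(A)$ consists of the null vectors that start a Jordan chain of length at least two, that is, the nonzero vectors of $\Ker(A)\cap\Img(A)$. This is the sense in which the proof in \cite{Xu} uses it; reading it as a larger set would only weaken the theorem.

\begin{theorem}[Design theorem, {\cite[Theorem 3]{Xu}}]\label{thm:design}
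Let $\xd\in\Img(\widetilde X)$ be nonzero and lie in neither $V_+(A)$ nor $V_{mg(0)\ge2}(A)$. Take
\[
H=U\in\R^{m\times k},\qquad F_1=0,\qquad F_2=0,\qquad C=\bigl(U_{\xd^\top}\bigr)^\top,
\]
and any $K\in\R^{m\times m}$, $G\in\R^{k\times m}$ for which $(\bar A,\bar B)$ is stabilizable. Then, from every initial state, the optimal $x(t)$ converges exponentially to a point of $\Img(\xd)$, and every point of $\Img(\xd)$ occurs as a limit.

If in addition $B$ has full column rank, then zero is a simple eigenvalue of $\Acl$ and all other eigenvalues have negative real parts. The null vector is $(\xd,w_0)$, where $A\xd+BHw_0=0$.
\end{theorem}

\begin{proof}
The matrix $AA^\dagger$ sets the last coordinate of each nilpotent block to zero and fixes all other coordinates. The corresponding rows of $BU$ are already zero, so
\begin{equation}\label{eq:id}
A\widetilde X=\begin{bmatrix}BH&0\end{bmatrix}.
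\end{equation}
Thus $A\xd\in\Img(BH)\subseteq\Img(A)$. As $\Ker(C)=\Img(\xd)$, Assumption~\ref{as:form} holds. Condition \eqref{eq:bad} would put $\xd$ in $V_+(A)$ or in $\Ker(A)\cap\Img(A)$, so Theorem~\ref{thm:conv} gives convergence. The limits \eqref{eq:ker} include $a(\xd,w_0)$ for every $a\in\R$. If $B$ has full column rank, so does $BH$, and \eqref{eq:ker} shows that $E$ is exactly this line.
\end{proof}

\begin{remark}
We have $\Img(\widetilde X)=\{x:Ax\in\Img(B)\}$. One inclusion follows from \eqref{eq:id}. For the other, $Ax=Bu$ implies $B_{\rm last}u=0$, so $u=Uy$ for some $y$, and $x-A^\dagger BUy\in\Ker(A)$.

Identity \eqref{eq:id} also recovers the minimality of $k$ noted in the proof in \cite{Xu}. If another matrix $H'$ allows every $x\in\Img(\widetilde X)$ as a steady state, then $\Img(BH')\supseteq\Img(A\widetilde X)=\Img(BU)$ by Lemma~\ref{lem:modes}. When $B$ has full column rank, $H'$ therefore has at least $k$ columns.
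\end{remark}

\subsection{Step 2: the matrices $K$ and $G$}
Stabilizability of $(A,B)$ is necessary for Assumption~\ref{as:stab}, because $x$ obeys $\dot x=Ax+Bu$. It is also enough for admissible $K,G$ to exist.

\begin{proposition}\label{prop:KG}
Let $(A,B)$ be stabilizable, $F_1=0$, $F_2=0$ and $H^\top H=I_k$. Then $K=I_m-HH^\top$ and $G=H^\top$ make $(\bar A,\bar B)$ stabilizable.
\end{proposition}

\begin{proof}
By the Hautus test \cite{TSH}, a pair is stabilizable exactly when no left eigenvector with eigenvalue in the closed right half-plane annihilates the input matrix. Suppose that $\operatorname{Re}\mu\ge0$ and
\[
p^*A=\mu p^*,\qquad p^*BH=\mu q^*,\qquad p^*BK+q^*G=0.
\]
Multiplying the last equation by $H$ gives $q=0$. Hence $p^*BH=0$ and $p^*BK=0$, so $p^*B=p^*B(K+HH^\top)=0$. The same test for $(A,B)$ gives $p=0$.
\end{proof}

\subsection{Step 3: the initial state of the exogenous system}
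The scale of the limit is determined by a left null vector, as in the proof of \cite[Theorem 1]{Li}.

\begin{corollary}[Formation scaling]\label{cor:scale}
In Theorem~\ref{thm:design}, let $B$ have full column rank. Let $\psi=(\psi_x,\psi_w)$ satisfy $\psi^\top\Acl=0$ and $\psi_x^\top\xd+\psi_w^\top w_0=1$. Then
\[
\lim_{t\to\infty}x(t)=\bigl(\psi_x^\top x(0)+\psi_w^\top w(0)\bigr)\xd.
\]
In particular, if $\psi_w\ne0$, any scale can be obtained from any $x(0)$ by choosing $w(0)$.
\end{corollary}

\begin{proof}
The vector $\psi$ exists because zero is a simple eigenvalue. The quantity $\psi^\top\bar x(t)$ is constant, and its value at the limit $a(\xd,w_0)$ is $a$.
\end{proof}

\begin{remark}\label{rem:proj}
Lemma 2 and Theorem 4 of the arXiv version of \cite{Xu} compute the limit by orthogonal projection onto $\Ker(\Acl)$. In the setting of Corollary~\ref{cor:scale}, this is correct for all initial states only if $\psi$ is parallel to $(\xd,w_0)$, which can fail (see Case 1 below). The design theorem itself is unaffected.
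\end{remark}

\section{Illustrative examples}
Both cases use the design of Theorem~\ref{thm:design}, with $K,G$ from Proposition~\ref{prop:KG}. We write $e_1,e_2$ for the standard basis of $\R^2$, and take $\xd=e_1$ and $C=e_2^\top$.

\textbf{Case 1} consists of two agents on a line with Laplacian coupling, each with its own input. In difference and sum coordinates, $A=\diag(-2,0)$ and $B=I_2$, and $\xd$ places the agents symmetrically about the origin. Here $H=e_1$, $w_0=2$ and
\[
\dot x_1=-2x_1+w,\qquad \dot x_2=v_2,\qquad \dot w=v_1.
\]
The optimal control is $v=(0,-x_2)$, so $x(t)\to\frac12w(0)\xd$. This agrees with Corollary~\ref{cor:scale}, with $\psi=(0,0,\frac12)$. Orthogonal projection onto the null vector $(1,0,2)$ would instead give the scale $\frac15(x_1(0)+2w(0))$.

\textbf{Case 2} shows that \eqref{eq:bad} is finer than the exclusions of Theorem~\ref{thm:design}. Let $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, so that $\xd\in V_{mg(0)\ge2}(A)$. If $B=I_2$, then $BH=e_1$ and \eqref{eq:bad} holds. The optimal trajectory from $x(0)=0$, $w(0)=1$ is $x(t)=te_1$, which diverges. If instead $B=e_2$, then $k=0$ and \eqref{eq:bad} does not hold. The optimal control is $v=-x_2$, and $x(t)\to(x_1(0)+x_2(0))\xd$, although Theorem~\ref{thm:design} excludes this formation.

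\section{Conclusion}
We have proved the design theorem of Xu et al.\ by showing that the closed-loop matrix maps its non-decaying subspace into a single line, and that this image is zero for the admitted formations. The proof needs no rank condition on $B$ and no separate analysis of eigenvalues and generalized eigenvectors. Under Assumptions~\ref{as:stab} and~\ref{as:form}, it also identifies \eqref{eq:bad} as the only obstruction to convergence.

The argument uses the fact that $\Ker(C)$ is one-dimensional. A natural next question is to find equally explicit design conditions when the target is a larger subspace, such as all translates and rescalings of a given shape.

\end{document}
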